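# The gap between a robust conic problem and its instances with $k$ scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

For scalar constraints under affine uncertainty, the robust counterpart has the same value as the worst instance in which each constraint receives its own scenario. Werner has shown that this theorem of Ben-Tal and Nemirovski fails for a conic constraint. We determine how much of it is recovered when the conic constraint is imposed for $k$ scenarios.

We consider convex problems on a compact set, with a cone of dimension $m$, affine uncertainty in the constraint and concave uncertainty in the objective. If the uncertainty set is the ball of a $p$-uniformly smooth norm, $1<p\le2$, then $k$ scenarios account for all but a fraction $O(m^{p/2}/k^{p-1})$ of its radius. The implied constant depends only on $p$ and the smoothness constant. For ellipsoids, $O(m/\varepsilon)$ scenarios therefore suffice for accuracy $\varepsilon$, whatever the numbers of variables and of uncertain parameters.

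Two examples show that these rates cannot be improved. The first has one second-order cone constraint and a suitably constructed $p$-smooth norm, and covers all $k$ up to an exponential in $m$. The second has one linear matrix inequality and a Euclidean ball, and covers $k\le m^2/200$. For ellipsoids the gap vanishes once $k\ge m(m+1)/2$.

## 1 Introduction

The robust counterpart of an uncertain problem is at least as expensive as each of its instances. One of the first results of robust optimization provides a converse. Consider $m$ scalar constraints under affine uncertainty, and let every constraint have its own scenario. Then the supremum of the optimal values of these *generalized instances* is the robust optimal value, see Ben-Tal and Nemirovski [4], Theorem 2.1. The costs of robustification are thus explained by $m$ scenarios, however many variables and uncertain parameters there are.

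Werner [16] studies these costs for convex conic problems. In his Example 3.1 the converse breaks down as soon as the scalar constraints are merged into one conic constraint. He therefore introduces the *gap* between the robust counterpart and the worst instance. Under a Slater condition he bounds it in terms of a Lagrange multiplier, a Lipschitz constant and the diameter of the uncertainty set ([16], Theorems 3.4 and 3.5). This bound is the same as his bound on the whole costs.

In that example the conic constraint receives one scenario, whereas the scalar constraints together received $m$. This suggests imposing the conic constraint for $k$ scenarios and asking how fast the gap closes.

The classical answers depend on the size of the problem. With $n$ variables, Helly's theorem shows that $n+1$ scenarios close the gap, see Levin [9] and Calafiore and Campi [5]. With $d$ uncertain parameters, Carathéodory's theorem gives $m(d+1)$ scenarios; Zhang et al. [17] obtain this number for support constraints of scalar systems. Dimension-free approximations can be based on sampling, as in Maurey's lemma [12], or on online learning, as in Ben-Tal et al. [3]. In the Euclidean case these techniques give errors of order $k^{-1/2}$. Scenario reduction with multiplicative guarantees is studied by Goerigk and Khosravi [7]. A related counting problem for qubit measurements is treated by Zhang, Zhang and Chitambar [18].

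Errors of order $1/k$ are known for core-sets of balls (Bădoiu and Clarkson [1]) and in A-optimal design (Nikolov et al. [11]). We are not aware of such a bound for robust conic problems, nor of matching lower bounds. Under the assumptions of Section 2.1, our contributions are as follows.

- Theorem 3.1 shows that for the ball of a $p$-uniformly smooth norm, the worst instances with $k$ scenarios are at least as expensive as the robust counterpart whose radius is reduced by a fraction $O(m^{p/2}/k^{p-1})$. This holds for every proper cone and needs no constraint qualification. Under a Slater condition for the robust counterpart, a bound of Werner's type on the gap improves by the same factor.
- Theorem 4.1 shows that, within the class of $p$-uniformly smooth norms, both exponents are optimal for every $p\in(1,2]$. One second-order cone constraint suffices, and $k$ may be as large as $\frac13e^{(m-1)/16}$.
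- Theorem 4.2 shows that the rate $m/k$ is optimal even for Euclidean balls, for a linear matrix inequality and $k\le m^2/200$. By Proposition 3.2 this range is maximal up to a constant factor.

The upper bound uses repeated partial colouring, a scheme applied to spectral sparsification by Reis and Rothvoss [13]. Deleting scenarios in this way forces a correction of the remaining ones, of size $\sqrt{m/k}$ when $p=2$. We absorb the outward part of each correction into the weight of its scenario, which costs only $m$ linear equations. What is left is tangential to the uncertainty set, and so has an effect of higher order.

Section 2 introduces the generalized instances and reduces the question to one about sums of matrices of rank one. Section 3 proves the upper bound, and Section 4 contains the examples.

## 2 Generalized instances of conic problems

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The symbol $\|\cdot\|$ is reserved for the norm which defines the uncertainty set.

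### 2.1 Setup and general assumptions

We consider the family
$$
\min_{x\in X}\ f(x,u)\quad\text{s.t.}\quad g(x,u)\in-K \tag{$P_u$}
$$
under the following assumptions.

- The set $X\subset\mathbb R^n$ is non-empty, convex and compact. The cone $K\subset\mathbb R^m$ is proper, with dual cone $K^*$.
- The uncertainty set is $U=U_\delta:=\{\hat u+\delta w\mid w\in W\}$, where $\delta>0$ and $W$ is the unit ball of a norm $\|\cdot\|$ on $\mathbb R^d$.
- The functions $f$ and $g$ are continuous on $X\times U$. The objective $f$ is convex in $x$ and concave in $u$. The constraint $g$ is $K$-convex in $x$ and affine in $u$.

For $1<p\le2$ and $\sigma\ge1$, the norm is called *$(p,\sigma)$-smooth* if
$$
\|w+v\|^p+\|w-v\|^p\le2\|w\|^p+2\sigma\|v\|^p\qquad\text{for all }v,w. \tag{2.1}
$$
The Euclidean norm is $(p,1)$-smooth for every $p\in(1,2]$. The $\ell_r$-norm is $(r,1)$-smooth for $1<r\le2$, and $(2,r-1)$-smooth for $2\le r<\infty$, see Ball, Carlen and Lieb [2]. An ellipsoid $\{\hat u+\delta Hw\mid |w|\le1\}$ is covered by taking $w$ as the uncertain parameter.

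**Lemma 2.1.** *Let the norm be $(p,\sigma)$-smooth.*

*(i) For each $w\in W$ there is a linear functional $\ell$ such that, for all $v$,*
$$|\ell(v)|\le\|v\|\qquad\text{and}\qquad\|w+v\|\le1+\ell(v)+2\sigma\|v\|^p.$$

*(ii) If $\gamma_j$ are independent standard normal variables, then $\mathbb E\|\sum_j\gamma_jv_j\|^p\le\sigma\sum_j\|v_j\|^p$ for all vectors $v_j$.*

*Proof.* Let $p\ell$ be a subgradient of $\|\cdot\|^p$ at $w$. Then $\ell$ has dual norm $\|w\|^{p-1}\le1$, and $\|w-v\|^p\ge\|w\|^p-p\ell(v)$. Now (2.1) gives $\|w+v\|^p\le1+p\ell(v)+2\sigma\|v\|^p$, and (i) follows from $1+p(s-1)\le s^p$ for $s\ge0$. Statement (ii) follows from (2.1) by induction, since $\gamma_j$ is symmetric and $\mathbb E|\gamma_j|^p\le1$. □

### 2.2 Instances with $k$ scenarios

Infeasible problems are assigned the value $+\infty$. For $V\subset U$ let
$$
F(x,U):=\max_{u\in U}f(x,u),\qquad
F^*(U,V):=\min\{F(x,U)\mid x\in X,\ g(x,v)\in-K\ \ \forall v\in V\}.
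$$
The value of the robust counterpart is $F^*(U):=F^*(U,U)$. A *generalized instance of order $k$* is a problem
$$
\min_{x\in X}\ f(x,u_0)\quad\text{s.t.}\quad g(x,u_i)\in-K,\quad i=1,\dots,k,
$$
with $u_0,\dots,u_k\in U$. Let $F_k^*(U)$ be the supremum of the optimal values of these problems. Clearly $F_k^*(U)\le F^*(U)$. If the robust counterpart is feasible, the *gap of order $k$* is
$$
\Delta_k(U):=F^*(U)-F_k^*(U).
$$
For a certain objective, $\Delta_1$ is the gap of [16], Section 3.2. For $K=\mathbb R^m_+$, the theorem of Ben-Tal and Nemirovski implies $\Delta_m(U)=0$.

### 2.3 Problem reformulation

Let $\lambda_1,\dots,\lambda_N\in\mathbb R^m$ and $w_1,\dots,w_N\in\mathbb R^d$. We say that this family can be *compressed to $k$ terms in a set $W'$* if there are weights $t_i\ge0$, at most $k$ of them non-zero, and points $v_i\in W'$ with
$$
\sum_it_i\lambda_i=\sum_i\lambda_i,\qquad \sum_it_i\lambda_iv_i^\top=\sum_i\lambda_iw_i^\top. \tag{2.2}
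$$

**Lemma 2.2.** *Let the assumptions of Section 2.1 hold, and let $k\ge1$ and $0\le\theta\le1$. If $\theta>0$, suppose that every finite family with $\lambda_i\in K^*\setminus\{0\}$ and $\|w_i\|<\theta$ can be compressed to $k$ terms in $W$. Then $F_k^*(U)\ge F^*(U,U_{\theta\delta})$.*

*Proof.* Fix a real number $\alpha<F^*(U,U_{\theta\delta})$. Consider the continuous convex functions
$$
f(\cdot,u)-\alpha\quad(u\in U),\qquad \lambda^\top g(\cdot,\hat u+\delta w)\quad(\lambda\in K^*,\ \|w\|\le\theta).
$$
At each $x\in X$, one of them is positive. If $\theta>0$, continuity allows us to use only points with $\|w\|<\theta$. By compactness finitely many of the functions suffice, and by the minimax theorem some convex combination of them is positive on all of $X$.

We merge the objective terms using concavity. This gives $\nu\ge0$, $u_0\in U$ and a finite family $(\lambda_i,w_i)$ with
$$
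\nu\,(f(x,u_0)-\alpha)+\sum_i\lambda_i^\top g(x,\hat u+\delta w_i)>0\qquad\text{for all }x\in X.
$$
Since $g$ is affine in $u$, the sum depends only on $\sum_i\lambda_i$ and $\sum_i\lambda_iw_i^\top$. It can therefore be rewritten with at most $k$ terms, with multipliers in $K^*$ and scenarios in $U$. For $\theta>0$ this is the hypothesis. For $\theta=0$ the single scenario $\hat u$ suffices.

Every point which is feasible for these scenarios satisfies $\nu(f(x,u_0)-\alpha)>0$, and hence $f(x,u_0)>\alpha$. Thus $F_k^*(U)\ge\alpha$. □

## 3 An upper bound on the gap

### 3.1 Two auxiliary results

The first lemma finds many vectors of a family which can be expressed by the others with small coefficients. Its first step is the reweighting idea of Cohen et al. [6]. Its second step uses the following result of Marcus, Spielman and Srivastava ([10], Corollary 1.5):

> If $\sum_ie_ie_i^\top=I$ and $|e_i|^2\le\alpha$ for all $i$, then the indices can be split into two classes such that the sum over either class is $\preceq(1/\sqrt2+\sqrt\alpha)^2I$.

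**Lemma 3.1.** *Let $\lambda_1,\dots,\lambda_N\in\mathbb R^m$ with $N\ge200m$. There are a partition $\{1,\dots,N\}=R\cup J$ with $|J|\ge N/4$ and numbers $\pi_{ij}$ such that*
$$
\lambda_j=\sum_{i\in R}\pi_{ij}\lambda_i\quad(j\in J),\qquad \sum_{j\in J}\pi_{ij}^2\le\frac{12m}N\quad(i\in R).
$$

*Proof.* Put $\alpha=2m/N\le1/100$. For $\eta>0$, maximize
$$
\alpha\sum_i\log D_i-\log\det\Sigma_\eta,\qquad\text{where }\Sigma_\eta:=\eta I+\sum_iD_i\lambda_i\lambda_i^\top,
$$
over $D\in(0,1]^N$. The maximum exists, because the function tends to $-\infty$ when some $D_i$ tends to $0$. At a maximizer, $D_i\lambda_i^\top\Sigma_\eta^{-1}\lambda_i\le\alpha$, with equality if $D_i<1$. These numbers sum to at most $m$, so at most $N/2$ weights are smaller than $1$.

Let $\eta\to0$ along a suitable sequence. We obtain $D\in[0,1]^N$, with at least $N/2$ entries equal to $1$, such that
$$
D_i\lambda_i\lambda_i^\top\preceq\alpha\Sigma\quad\text{for all }i,\qquad\text{where }\Sigma:=\sum_iD_i\lambda_i\lambda_i^\top.
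$$
From now on we work in the range of $\Sigma$, which contains all vectors $\sqrt{D_i}\lambda_i$. The vectors $e_i:=\Sigma^{-1/2}\sqrt{D_i}\lambda_i$ satisfy $\sum_i e_ie_i^\top=I$ and $|e_i|^2\le\alpha$.

Split the indices by the quoted result, noting that $(1/\sqrt2+1/10)^2<2/3$. One class contains at least $N/4$ indices with $D_j=1$. Let $J$ consist of these indices, and let $R$ be the complement of $J$. Then
$$
S_J:=\sum_{j\in J}e_je_j^\top\preceq\tfrac23I,\qquad S_R:=\sum_{i\in R}e_ie_i^\top\succeq\tfrac13I.
$$
Define $\pi_{ij}:=\sqrt{D_i}\,e_i^\top S_R^{-1}e_j$. Then $\sum_{i\in R}\pi_{ij}\lambda_i=\Sigma^{1/2}e_j=\lambda_j$, and
$$
\sum_{j\in J}\pi_{ij}^2=D_i\,e_i^\top S_R^{-1}S_JS_R^{-1}e_i\le\tfrac23\cdot9\,\alpha=\frac{12m}{N}. \qquad\square
$$

The second lemma is a partial colouring result. Up to constants, it follows from the theorem of Rothvoss [14] together with the Gaussian correlation inequality of Royen [15]. We give a direct proof.

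**Lemma 3.2.** *Let $s\ge8$. Let $Q_1,\dots,Q_{3s}$ be seminorms on $\mathbb R^s$ with $\mathbb E\,Q_i(\gamma)\le1$, where $\gamma$ is a standard normal vector. Let $Y\subset\mathbb R^s$ be a subspace of codimension at most $s/4$. Then there is $y\in Y\cap[-1,1]^s$ with at least $s/4$ coordinates equal to $\pm1$ and with $Q_i(y)\le73$ for all $i$.*

*Proof.* The functions $\bar Q_i(y):=\mathbb E\,Q_i(y+\gamma)$ are smooth and convex, with $\bar Q_i\ge Q_i$ and $\bar Q_i(0)\le1$. By the heat equation,
$$
\operatorname{tr}\nabla^2\bar Q_i(y)=\frac{d}{dt}\Big|_{t=1}\mathbb E\,Q_i(y+t\gamma)\le\mathbb E\,Q_i(\gamma)\le1 .
$$
Put
$$
h_i(y):=\bar Q_i(y)-\frac{4|y|^2}s,\qquad h_0:=\frac1{3s}\sum_{i=1}^{3s}h_i.
$$
For every $i\ge0$ we have $h_i(0)\le1$, and $h_i\ge-4$ on the cube. Moreover, the restriction of $\nabla^2h_i$ to any subspace of dimension at least $s/8$ has non-positive trace.

Let $\psi(t):=\max(t,0)^3/(1-t)$ for $t<1$, and $\psi(t):=+\infty$ otherwise. On $(-\infty,1)$ this function is non-decreasing and twice continuously differentiable. Let $y$ maximize
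$$
\Phi(y):=|y|^2-\psi(h_0(y)-1)-\sum_{i\ge1}\psi(h_i(y)-68)
$$
over $Y\cap[-1,1]^s$. Since $\Phi(0)=0$, the value $\Phi(y)$ is finite. Hence $h_i(y)<69$, which gives $Q_i(y)\le73$.

Also $h_0(y)<2$, so that $\sum_{i\ge1}(h_i(y)+4)<18s$. Thus fewer than $s/4$ indices $i\geq1$ satisfy $h_i(y)>68$. Call them active.

Suppose that fewer than $s/4$ coordinates of $y$ equal $\pm1$. Let $Z$ consist of the vectors of $Y$ which vanish in these coordinates and are orthogonal to $\nabla h_0(y)$ and to $\nabla h_i(y)$ for all active $i$. Then $\dim Z\ge s/4-1\ge s/8$, and $y$ is a local maximizer of $\Phi$ on $y+Z$.

In the Hessian of $\Phi$ restricted to $Z$, all terms containing $\psi''$ vanish. What remains is $2I$ minus a non-negative combination of the matrices $\nabla^2h_i(y)$. Its trace on $Z$ is at least $2\dim Z>0$, which is impossible at a local maximizer. □

### 3.2 Compression of scenarios

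**Lemma 3.3.** *Let the norm be $(p,\sigma)$-smooth, and let $\lambda_1,\dots,\lambda_N\in\mathbb R^m$ and $w_1,\dots,w_N\in W$. Suppose that*
$$
\kappa:=3\cdot10^5\,\sigma^2m^{p/2}N^{1-p}\le1 .
$$
*Then the family can be compressed to at most $\frac{31}{32}N$ terms in $(1+\kappa)W$.*

*Proof.* Since $p/2\ge p-1$ and $p-1\le1$, the hypothesis implies $N\ge3\cdot10^5m$. Take $R$, $J$ and $\pi_{ij}$ from Lemma 3.1, and put $s=|J|$. Then $s\ge8$, $|R|\le3s$ and $m\le s/4$.

For $i\in R$, let $\ell_i$ be the functional which Lemma 2.1(i) associates with $w_i$. For $y\in\mathbb R^J$ define
$$
\tau_i(y):=\sum_{j\in J}\pi_{ij}y_jw_j .
$$
By the choice of $\pi_{ij}$, every $y$ satisfies
$$
\sum_{i\in R}\lambda_i\tau_i(y)^\top=\sum_{j\in J}y_j\lambda_jw_j^\top. \tag{3.1}
$$
Let $Y$ be the subspace defined by the $m$ linear equations
$$
\sum_{i\in R}\ell_i(\tau_i(y))\,\lambda_i=\sum_{j\in J}y_j\lambda_j. \tag{3.2}
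$$

Lemma 2.1(ii) and Hölder's inequality give
$$
\mathbb E\|\tau_i(\gamma)\|^p\le\sigma\sum_j|\pi_{ij}|^p\le\sigma N^{1-p/2}\Big(\frac{12m}N\Big)^{p/2}\le12\sigma m^{p/2}N^{1-p}=:\beta^p .
$$
Apply Lemma 3.2 to the seminorms $\|\tau_i(\cdot)\|/\beta$, adding zero seminorms if necessary. After a possible change of sign, we obtain $y\in Y\cap[-1,1]^J$ with at least $s/8\ge N/32$ coordinates equal to $+1$. For $\tau_i:=\tau_i(y)$ we have
$$
\|\tau_i\|^p\le73^2\beta^p\le\frac{\kappa}{4\sigma}\le\frac14 .
$$
In particular $\|\tau_i\|\le\frac12$. Now set
$$
t_j:=1-y_j,\quad v_j:=w_j\quad(j\in J),\qquad
t_i:=1+\ell_i(\tau_i),\quad v_i:=\frac{w_i+\tau_i}{t_i}\quad(i\in R).
$$
All weights are non-negative, at least $N/32$ of them vanish, and $t_i\ge\frac12$ for $i\in R$. Equations (3.2) and (3.1) give the two identities in (2.2). Finally, Lemma 2.1(i) yields, for $i\in R$,
$$
\|v_i\|\le\frac{t_i+2\sigma\|\tau_i\|^p}{t_i}\le1+4\sigma\|\tau_i\|^p\le1+\kappa. \qquad\square
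$$

For $k\ge1$ define
$$
\varepsilon_k:=\min\Big\{1,\ \frac{10^7\sigma^2}{p-1}\cdot\frac{m^{p/2}}{k^{p-1}}\Big\}.
$$

**Proposition 3.1.** *Let the norm be $(p,\sigma)$-smooth and let $\varepsilon_k<1$. Then every finite family with $\lambda_i\in\mathbb R^m$ and $\|w_i\|\le1-\varepsilon_k$ can be compressed to $k$ terms in $W$.*

*Proof.* By homogeneity, Lemma 3.3 applies to points in any multiple of $W$. We apply it as long as more than $k$ terms remain. After each step we replace $(\lambda_i,w_i)$ by $(t_i\lambda_i,v_i)$ and discard the terms with $t_i=0$.

Count the steps backwards, starting with $l=0$ for the last one. Step $l$ starts with more than $(32/31)^lk$ terms. Since $(31/32)^{p-1}\le1-(p-1)/32$, the corresponding numbers $\kappa_l$ satisfy
$$
\sum_l\kappa_l\le3\cdot10^5\sigma^2m^{p/2}k^{1-p}\cdot\frac{32}{p-1}\le\varepsilon_k .
$$
The same estimate shows that the hypothesis of Lemma 3.3 holds in every step. The final points have norm at most $(1-\varepsilon_k)e^{\varepsilon_k}\le1$. □

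### 3.3 The gap between the robust counterpart and the generalized instances

To express the result in the terms of [16], fix $z\in\operatorname{int}K$ and let
$$
\tilde g_z(x,u):=\max\{\lambda^\top g(x,u)\mid\lambda\in K^*,\ z^\top\lambda=1\},\qquad G(x,U):=\max_{u\in U}\tilde g_z(x,u).
$$
The robust constraint is then $G(x,U)\le0$. Let $L$ be a Lipschitz constant of $\tilde g_z(x,\cdot)$ with respect to $\|\cdot\|$, valid for all $x\in X$. A Lagrange multiplier of the robust constraint is a number $\mu\ge0$ with
$$
F^*(U)\le F(x,U)+\mu G(x,U)\qquad\text{for all }x\in X.
$$
One exists if the robust counterpart has a Slater point.

**Theorem 3.1.** *Let the assumptions of Section 2.1 hold, and let the norm be $(p,\sigma)$-smooth. Then, for all $k\ge1$,*
$$
F^*\big(U_{(1-\varepsilon_k)\delta}\big)\ \le\ F_k^*(U_\delta)\ \le\ F^*(U_\delta).
$$
*If the robust counterpart is feasible and has a Lagrange multiplier $\mu$, then also*
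$$
\Delta_k(U_\delta)\le\varepsilon_k\,\mu L\delta .
$$

*Proof.* Put $V=U_{(1-\varepsilon_k)\delta}$. Lemma 2.2 and Proposition 3.1 give $F_k^*(U)\ge F^*(U,V)\ge F^*(V)$, which proves the first statement.

Every point of $U$ is within distance $\varepsilon_k\delta$ of $V$. If $x$ is feasible for all scenarios in $V$, it follows that $G(x,U)\le L\varepsilon_k\delta$. Hence $F^*(U)\le F^*(U,V)+\mu L\varepsilon_k\delta$. □

**Corollary 3.1.** *Let the assumptions of Section 2.1 hold with the Euclidean norm, and let $0<\varepsilon<1$ and $k\ge10^7m/\varepsilon$. Then $F_k^*(U_\delta)\ge F^*(U_{(1-\varepsilon)\delta})$. In particular, if the robust counterpart with radius $(1-\varepsilon)\delta$ is infeasible, then some generalized instance of order $k$ with scenarios in $U_\delta$ is infeasible.*

*Proof.* Take $p=2$ and $\sigma=1$ in Theorem 3.1. For the last claim, note that the values of all feasible instances are bounded by the maximum of $f$ on $X\times U$. □

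For Euclidean balls the gap eventually closes. We record this because it limits the range in which a lower bound can hold.

**Proposition 3.2.** *Let the assumptions of Section 2.1 hold with the Euclidean norm. If $k\ge m(m+1)/2$, then $F_k^*(U)=F^*(U)$.*

*Proof.* We verify the hypothesis of Lemma 2.2 for $\theta=1$. Let $\lambda_i\in K^*\setminus\{0\}$ and $|w_i|<1$. Maximize $\sum_i\log(s_i^2-|y_i|^2)$ subject to $s_i>|y_i|$ and
$$
\sum_i\lambda_i\,(s_i,y_i^\top)=\sum_i\lambda_i\,(1,w_i^\top).
$$
The feasible set is non-empty, and it is bounded because $z^\top\lambda_i>0$. So a maximizer exists.

The multiplier rule gives a matrix $A$ and numbers $\beta_i>0$ with $(s_i,y_i^\top)=\beta_i\lambda_i^\top A$. The sum above therefore equals $(\sum_i\beta_i\lambda_i\lambda_i^\top)A$. By Carathéodory's theorem there are $\beta_i'\ge0$, at most $m(m+1)/2$ of them non-zero, with $\sum_i\beta_i'\lambda_i\lambda_i^\top=\sum_i\beta_i\lambda_i\lambda_i^\top$. Then (2.2) holds with $t_i=s_i\beta_i'/\beta_i$ and $v_i=y_i/s_i$. □

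## 4 Sharpness of the bound

Both examples have $\hat u=0$ and $0<\delta\le1$. They minimize a variable $t\in[-3,3]$, and the scalarized constraint has the form $\tilde g_z=\varphi(b,u)-t$ with a further variable $b$. In both cases $\varphi(b,0)=0$, and $\varphi(b,\cdot)$ has a Lipschitz constant $L<3$.

Consequently, $t=3$ gives a Slater point of the robust counterpart, and $\mu=1$ is a Lagrange multiplier. The nominal optimal value is $0$, and the costs of robustification are at most $3\delta$. A lower bound on $\Delta_k/\delta$ can thus be compared directly with $\varepsilon_k$.

In each example, $b$ distributes a fixed load over at least $2k$ places. The robust counterpart sees all of them, whereas each scenario essentially sees only one.

### 4.1 Smooth uncertainty sets

**Theorem 4.1.** *Let $1<p\le2$, and let $m$ and $k$ satisfy $1\le k\le\frac13e^{(m-1)/16}$. There are a $(p,9)$-smooth norm and a problem as in Section 2.1, with $K$ the second-order cone in $\mathbb R^m$, $\mu=1$ and $L<3$, such that*
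$$
\Delta_k(U_\delta)\ \ge\ 10^{-5}(p-1)\min\Big\{1,\frac{m^{p/2}}{k^{p-1}}\Big\}\,\delta\qquad\text{for all }0<\delta\le1 .
$$

*Proof.* Put $q=p/(p-1)$, $r=m-1$ and $N=2k$.

*Step 1: a random matrix.* Let $A\in\mathbb R^{r\times N}$ have independent random entries $\pm r^{-1/2}$. Its columns $a_j$ are unit vectors. Let
$$
\varrho:=\max\{|Aw|\mid\|w\|_p\le1\}\ge1.
$$
For a standard Gaussian matrix, Chevet's inequality bounds the expectation of the same operator norm by $\sqrt r+\mathbb E\|\gamma\|_q\le\sqrt r+\sqrt qN^{1/q}$. Replacing Gaussian entries by signs costs at most a factor $\sqrt{\pi/2}$. For both facts see [8], Theorem 3.20 and Section 4.2. By Markov's inequality,
$$
\varrho\le4\big(1+\sqrt q\,N^{1/q}/\sqrt r\big)
$$
fails with probability less than $1/3$.

By Hoeffding's inequality, the probability that $|a_i^\top a_j|>\frac12$ for some $i\ne j$ is at most $N^2e^{-r/8}\le4/9$. We fix a matrix for which neither bad event occurs. Using $(1+\sqrt q)^2\le3q$, $N=2k$ and $r\ge m/2$, we obtain
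$$
\varrho^p\le192\,q\max\{1,\ k^{p-1}m^{-p/2}\}. \tag{4.1}
$$

*Step 2: the norm.* For $u=(u^1,u^2)\in\mathbb R^r\times\mathbb R^N$ define
$$
\|u\|_0^p:=|u^1|^p+\|u^2\|_p^p,\qquad \|u\|^p:=\min_{c\in\mathbb R^N}\big(\|u-(Ac,c)\|_0^p+\|c\|_1^p\big).
$$
The norm $\|\cdot\|_0$ is $(p,1)$-smooth. If we use the minimizer $c$ belonging to $w$ also for $w\pm v$, we get
$$
\|w+v\|^p+\|w-v\|^p\le2\|w\|^p+2\|v\|_0^p.
$$
Since $\|(Ac,c)\|_0\le2\|c\|_1$, we have $\|v\|_0\le3\|v\|$. Hence $\|\cdot\|$ is $(p,9)$-smooth. Its unit ball is
$$
W=\{(y+Ac,\ w+c)\mid |y|^p+\|w\|_p^p+\|c\|_1^p\le1\}.
$$

*Step 3: the problem.* Let $\eta:=\varrho^{-p}/8$, and let $\circ$ denote the entrywise product. Consider
$$
\min\ t\quad\text{s.t.}\quad \varphi(b,u):=|u^1+\eta A(b\circ u^2)|\le t,
$$
where $t\in[-3,3]$, $b\in[0,1]^N$ and $\sum_jb_j=k$. We take $z=(1,0)$, so that $\tilde g_z=\varphi-t$. For $u\in W$, represented as above,
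$$
\varphi(b,u)\le|y|+|A(c+\eta\,b\circ c)|+\eta\varrho\|w\|_p. \tag{4.2}
$$
The right-hand side is at most $1+\frac98+\frac18$, so $L<3$.

Every admissible $b$ has an entry $b_j\ge\frac12$. Choose $y=2^{-1/p}a_j$ and $w=0$, and let $c$ be $2^{-1/p}$ times the $j$-th unit vector. This shows that
$$
F^*(U_\delta)\ge2^{1/q}(1+\eta/4)\,\delta .
$$

*Step 4: $k$ scenarios.* Fix a representation $(y,w,c)$ for each of $k$ given points of $W$. Mark the index $j$ if $|c_j|>\frac12\|c\|_1$ for one of them. At most $k$ indices are marked, so there is an admissible $b$ which vanishes at all marked indices. We claim that, for each of the scenarios,
$$
|A(c+\eta\,b\circ c)|\le\|c\|_1. \tag{4.3}
$$
We may assume $\|c\|_1=1$. Put $c_*=\max_j|c_j|$. Then
$$
|Ac|^2\le\sum_jc_j^2+\tfrac12\Big(1-\sum_jc_j^2\Big)\le1-\tfrac12(1-c_*),
$$
and so $|Ac|\le1-\frac14(1-c_*)$. Moreover $\sum_jb_j|c_j|\le2(1-c_*)$. This is clear for $c_*\le\frac12$, and for $c_*>\frac12$ it holds because the largest coordinate is marked. Since $\eta\le\frac18$, (4.3) follows.

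We have $(\eta\varrho)^q=8^{1-q}\eta\le\eta/8$. By (4.2), (4.3) and Hölder's inequality, every scenario satisfies
$$
\varphi(b,u)\le\big(2+(\eta\varrho)^q\big)^{1/q}\le2^{1/q}(1+\eta/32).
$$
Therefore $\Delta_k(U_\delta)\ge\eta\delta/5=\delta/(40\varrho^p)$. The claim now follows from (4.1) and $1/q\ge(p-1)/2$. □

**Remark 4.1.** Without smoothness, exponentially many scenarios can be necessary. In the same problem take $\eta=\frac18$ and $u=(Ac,c)$, and let the uncertain parameter $c$ range over the $\ell_1$-ball of radius $\delta$. The robust value is then at least $\frac{17}{16}\delta$. By (4.3), every generalized instance of order $k$ has value at most $\delta$. So the gap is at least $\delta/16$, although $k$ may be as large as $\frac13e^{(m-1)/16}$.

### 4.2 Ellipsoidal uncertainty sets

The norm in Theorem 4.1 was built for the purpose. We now show that the rate $m/k$ also occurs for the Euclidean ball. Let $\mathbb S^r$ be the space of symmetric $r\times r$ matrices, with the trace inner product. Its dimension is $m=r(r+1)/2$.

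Let $r=4s$, and split the coordinates into four blocks of size $s$. For $\xi\in\mathbb R^r$, define $\phi(\xi)\in\mathbb S^r$ from $\xi\xi^\top$ as follows:

- the entries of the off-diagonal blocks are multiplied by $\omega:=4/\sqrt{13}$;
- the diagonal entries are multiplied by $\omega/2$;
- all other entries are set to zero.

Let $\mathcal Z$ be the set of vectors which have exactly one non-zero entry in each block, equal to $\pm\frac12$. The next lemma says that on the unit sphere, $|\phi|$ is maximal exactly on $\mathcal Z$ and decreases quadratically away from it.

**Lemma 4.1.** *We have $|\phi(\zeta)|=1$ for $\zeta\in\mathcal Z$, and $|\phi(\xi)|\le1$ for every unit vector $\xi$. Moreover, for each unit vector $\xi$ there is $\zeta\in\mathcal Z$ such that*
$$
|\phi(\xi)-\phi(\zeta)|^2+|v-\phi(\zeta)|^2\le672\,\big(1-\langle v,\phi(\xi)\rangle\big)\qquad\text{for all }v\in\mathbb S^r,\ |v|\le1 .
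$$

*Proof.* For $a=1,\dots,4$, let $t_a$ be the squared norm of the $a$-th block of $\xi$, and let $\beta_a$ be the largest modulus of an entry in this block. Put $h_a=t_a-\frac14$ and $e_a=t_a-\beta_a^2\in[0,t_a]$. By definition,
$$
|\phi(\xi)|^2=\omega^2\Big(1-\sum_at_a^2+\tfrac14\sum_i\xi_i^4\Big).
$$
This equals $1$ on $\mathcal Z$. Since $\sum_i\xi_i^4\le\sum_at_a(t_a-e_a)$ and $\sum_at_a^2=\frac14+\sum_ah_a^2$, we obtain
$$
1-|\phi(\xi)|^2\ge\omega^2\sum_a\big(\tfrac34h_a^2+\tfrac14t_ae_a\big)\ge0. \tag{4.4}
$$

Let $\zeta\in\mathcal Z$ have the position and the sign of a largest entry of $\xi$ in each block. Then $|\xi-\zeta|^2=\sum_a((\beta_a-\frac12)^2+e_a)$. We have
$$
(\beta_a-\tfrac12)^2\le4(h_a-e_a)^2\le8h_a^2+8t_ae_a,\qquad
e_a=4t_ae_a-4h_ae_a\le2h_a^2+6t_ae_a .
$$
Together with (4.4), this gives $\omega^2|\xi-\zeta|^2\le56(1-|\phi(\xi)|^2)$. For unit vectors we have $|\xi\xi^\top-\zeta\zeta^\top|^2\le2|\xi-\zeta|^2$, and therefore
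$$
|\phi(\xi)-\phi(\zeta)|^2\le112\,(1-|\phi(\xi)|^2).
$$
The left-hand side of the claim is at most
$$
3|\phi(\xi)-\phi(\zeta)|^2+2|v-\phi(\xi)|^2\le336\big(1-|\phi(\xi)|^2+|v-\phi(\xi)|^2\big).
$$
Since $|v|\le1$, the last bracket is at most $2(1-\langle v,\phi(\xi)\rangle)$. □

**Theorem 4.2.** *Let $r$ be a positive multiple of $4$, let $m=r(r+1)/2$, and let $1\le k\le m^2/200$. There is a problem as in Section 2.1, with the Euclidean norm, $K$ the positive semidefinite cone in $\mathbb S^r$, $\mu=1$ and $L\le2$, such that*
$$
\Delta_k(U_\delta)\ \ge\ 10^{-7}\min\Big\{1,\frac mk\Big\}\,\delta\qquad\text{for all }0<\delta\le1 .
$$

*Proof.* Write $r=4s$. Since $m\le10s^2$, we have $2k\le s^4$. Hence $D:=\lceil2k/s^2\rceil$ satisfies
$$
D\le s^2,\qquad D\le21\max\{1,k/m\}.
$$

*Step 1: the problem.* Choose a set $\Gamma$ of positions in an $s^2\times s^2$ matrix, with exactly $D$ positions in each row and each column, for instance a circulant pattern. Then $|\Gamma|=Ds^2\ge2k$. The variable $b$ ranges over the matrices which are supported on $\Gamma$ and have entries in $[0,1]$ summing to $|\Gamma|/2$. Such a matrix has spectral norm at most $D$. Its rows and columns have Euclidean norm at most $\sqrt D$.

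For $v\in\mathbb S^r$, let $v'$ and $v''$ be the blocks $(1,2)$ and $(3,4)$ of $v$, read as vectors in $\mathbb R^{s^2}$. Put
$$
B_b(v,y):=(v')^\top b\,y'',\qquad\eta:=\frac1{2400D}.
$$
For $u\in\mathbb S^r$, define $M(b,u)\in\mathbb S^r$ by its quadratic form
$$
\xi^\top M(b,u)\,\xi=\langle u,\phi(\xi)\rangle+\eta B_b(u,\phi(\xi)).
$$
This matrix is affine in $b$ and linear in $u$. The problem is
$$
\min\ t\quad\text{s.t.}\quad M(b,u)\preceq tI,
$$
with $t\in[-3,3]$. For $z=I$ we have $\tilde g_z=\lambda_{\max}(M(b,u))-t$, and $L\le1+\eta D\le2$.

*Step 2: the robust value.* For $\zeta\in\mathcal Z$, the vectors $\phi(\zeta)'$ and $\phi(\zeta)''$ are coordinate vectors multiplied by $\pm13^{-1/2}$. The supports of the vectors in $\mathcal Z$ thus correspond bijectively to the positions of an $s^2\times s^2$ matrix. Let $e(\zeta)$ be the position belonging to $\zeta$. Then
$$
B_b(\phi(\zeta),\phi(\zeta))=\pm\tfrac1{13}\,b_{e(\zeta)},
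$$
with the positive sign if $\zeta\ge0$.

Every admissible $b$ has an entry of size at least $\frac12$. Take the corresponding $\zeta\ge0$, and put $\xi=\zeta$ and $u=\delta\phi(\zeta)$. This shows that
$$
F^*(U_\delta)\ge(1+\eta/26)\,\delta .
$$

*Step 3: $k$ scenarios.* Let the scenarios be $\delta v_1,\dots,\delta v_k$ with $|v_l|\le1$. Mark the position $e(\zeta)$ if $|v_l-\phi(\zeta)|<0.4$ for some $l$.

Suppose that the supports of $\zeta$ and $\tilde\zeta$ differ. Then the non-zero entries of $\phi(\zeta)$ and $\phi(\tilde\zeta)$ lie at different places in at least six off-diagonal blocks, so $|\phi(\zeta)-\phi(\tilde\zeta)|^2\ge12/13>0.8^2$. Each scenario therefore marks at most one position. Since $|\Gamma|\ge2k$, there is an admissible $b$ which vanishes at all marked positions.

Let $v$ be one of the $v_l$, and let $\xi$ be a unit vector. Take $\zeta$ from Lemma 4.1, and write
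$$
y=\phi(\xi),\qquad y_0=\phi(\zeta),\qquad\rho^2=|y-y_0|^2+|v-y_0|^2 .
$$
If $e(\zeta)$ is marked, then $B_b(y_0,y_0)=0$. Otherwise $\rho^2\ge0.16>1/13$. In both cases $B_b(y_0,y_0)\le\rho^2$. Hence
$$
\begin{aligned}
B_b(v,y)&=B_b(y_0,y_0)+B_b(v-y_0,y_0)+B_b(y_0,y-y_0)+B_b(v-y_0,y-y_0)\\
&\le\rho^2+\sqrt{2D/13}\,\rho+\tfrac12D\rho^2\\
&\le\tfrac1{52}+\tfrac72D\rho^2 ,
\end{aligned}
$$
where the last line uses $\sqrt{2D/13}\,\rho\le\frac1{52}+2D\rho^2$. With Lemma 4.1 we conclude that
$$
\xi^\top M(b,v)\,\xi\le1-\frac{\rho^2}{672}+\frac\eta{52}+\frac{7\rho^2}{4800}\le1+\frac\eta{52}.
$$
So $F_k^*(U_\delta)\le(1+\eta/52)\delta$, and
$$
\Delta_k(U_\delta)\ge\frac{\eta\delta}{52}=\frac{\delta}{124800\,D}.
$$
The bound on $D$ completes the proof. □

## 5 Summary

Under affine uncertainty, the theorem of Ben-Tal and Nemirovski survives for conic constraints in an approximate form, provided the uncertainty set is a uniformly smooth ball. The number of scenarios needed does not depend on the numbers of variables and of uncertain parameters. For $p$-uniformly smooth norms with smoothness constant $9$, the worst possible value of $\Delta_k/(\mu L\delta)$ has the order $\min\{1,m^{p/2}/k^{p-1}\}$, for all $k$ up to an exponential in $m$. For Euclidean balls and semidefinite constraints of order divisible by four, it has the order $\min\{1,m/k\}$ as long as $k\le m^2/200$. For Euclidean balls and any proper cone it is zero from $k=m(m+1)/2$ on.

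The upper bound is an existence statement about optimal values. The scenarios depend on the problem, and a solution of the generalized instance need not be robust feasible. We have not tried to optimize the constants. It remains open whether the rate for $p<2$ is attained by the $\ell_p$-balls themselves, and whether suitable scenarios can be computed efficiently.
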